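\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{On the Obstructions to Symmetric and Asymmetric LSHs\\ for Inner Product Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask over which spaces of queries and database vectors inner product similarity has a locality sensitive hash (LSH). Neyshabur and Srebro (2015) settled three pairs of spaces, and ruled out an asymmetric LSH over $\RR^d$ by finding large triangular matrices there. We show that this is the \emph{only} obstruction. Over any two semialgebraic spaces, bounded or not, a universal asymmetric LSH exists if and only if the triangular matrices have bounded size at each pair of thresholds. The same holds for spaces defined using $\exp$ and $\log$. We also determine exactly when asymmetry is needed. Finally, for every polynomial similarity on a cube, we show that the best gap in collision probabilities is constant, inverse polylogarithmic or polynomial in the distance between the thresholds.
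\end{abstract}

\section{Introduction}

In Maximum Inner Product Search, database vectors come from a space $\XX\subseteq\RR^d$, a query $y$ comes from a space $\YY\subseteq\RR^d$, and we want a database vector $x$ with large $x^\top y$. Locality Sensitive Hashing (Indyk and Motwani, 1998) approaches such problems through random mappings under which similar pairs collide more often than dissimilar ones. An asymmetric LSH, or ALSH, may use one mapping on $\XX$ and another on $\YY$ (Neyshabur et al., 2013, 2014; Shrivastava and Li, 2014).

Neyshabur and Srebro (2015) observed that the existence of a hash depends on the spaces. A ball and a sphere admit a symmetric LSH, two balls admit only an asymmetric one, and two copies of $\RR^d$ admit neither. For the last claim they exhibit points whose similar and dissimilar pairs form an arbitrarily large triangular matrix. Ahle et al.\ (2016) drew quantitative bounds from such matrices.

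We study the question for general spaces. Any similarity of the form $P(u)^\top Q(v)$ is an inner product over the images of $P$ and $Q$, and these are typically curved and unbounded. Polynomial similarities, squared Euclidean distance, Bregman divergences and two-tower neural networks all have this form. Some of them can be hashed and some cannot, so we would like a criterion.

Our main result (Section~\ref{sec:main}) is a converse to the impossibility proof of Neyshabur and Srebro. For \emph{tame} spaces, which include all sets described by formulas in arithmetic operations, inequalities, $\exp$ and $\log$, either their argument applies or there is a single ALSH that works for all thresholds. In Section~\ref{sec:sym} we show that symmetric hashes face exactly two more obstructions, both known from examples. In Section~\ref{sec:rate} we classify how the best hash for a polynomial similarity degrades as the two thresholds approach each other.

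Excluding triangular matrices is a weak condition, known in model theory as stability, and it does not usually produce a hash. Harms, Wild and Zamaraev (2022) asked when it yields a constant-cost randomized protocol, which is equivalent to an ALSH. Their general conjecture was refuted by Hambardzumyan, Hatami and Hatami (2022). The closest positive result we know is due to Harms and Zamaraev (2024), who proved that stability suffices for matrices of sign-rank three and for unit disk graphs. They allow arbitrary point sets, and in that generality the statement fails in higher dimension, because integer point--line incidence has no constant-cost protocol (G\"o\"os et al., 2026). Our theorem holds in every dimension. Its proof uses the fact that, in a tame space, we can move continuously between similar and dissimilar pairs.

Our concern is the existence of hashes and their gap. The constants depend on $d$ through Ramsey's theorem, and we make no claim about practical query times.

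\section{Locality Sensitive Hashing over Tame Spaces}

Let $s(x,y)=x^\top Jy$ for a fixed $d\times d$ matrix $J$. The ordinary inner product is $J=\mathrm{Id}$. An \textbf{asymmetric hash} is a random pair of functions $(f,g)$ from $\XX$ and $\YY$ to a common alphabet. It is \textbf{symmetric} if both are restrictions of one random function on $\XX\cup\YY$.

\begin{definition}[ALSH and LSH]
For $a<b$, an asymmetric hash is an \textbf{$(a,b)$-ALSH} if there are $1\ge p_1>p_2\ge0$ such that for all $x\in\XX$ and $y\in\YY$:
\begin{itemize}
\item $s(x,y)\ge b$ implies $\PP[f(x)=g(y)]\ge p_1$,
\item $s(x,y)\le a$ implies $\PP[f(x)=g(y)]\le p_2$.
\end{itemize}
Its \textbf{gap} is $p_1-p_2$. If it is symmetric, it is an \textbf{$(a,b)$-LSH}.
\end{definition}

The usual notation is $b=S$ and $a=cS$. A hash is \textbf{universal} if it works for all $0<a<b$.

\begin{definition}[Triangle]
An \textbf{$(a,b)$-triangle} of size $N$ consists of $x_1,\dots,x_N\in\XX$ and $y_1,\dots,y_N\in\YY$ with $s(x_i,y_j)\ge b$ for $i\le j$ and $s(x_i,y_j)\le a$ for $i>j$.
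\end{definition}

If the inequalities are known only for $i\ne j$, the points $x_{2i-1},y_{2i}$ form a triangle of size $\lfloor N/2\rfloor$. Using the margin bound of Forster et al.\ (2003), Neyshabur and Srebro (2015, proof of Theorem 3.1) showed:
\begin{equation}\label{eq:ns}
\text{an $(a,b)$-triangle of size $N$ forces } p_1-p_2=O(1/\log N).
\end{equation}

Throughout, ``connected'' and ``component'' refer to path connectivity, and half-spaces are affine and may be open or closed.

\begin{definition}[Tame space]
A set in $\RR^d$ is \textbf{tame} if for each $m$ there is a finite $\kappa(m)$ such that its intersection with any $m$ half-spaces has at most $\kappa(m)$ components.
\end{definition}

Convex sets are tame. So are all sets definable in an o-minimal expansion of the real field, by uniform finiteness (van den Dries, 1998). These include the semialgebraic sets, the sets definable using $\exp$ (Wilkie, 1996), and their images under maps defined in the same way.

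We will use Auerbach's lemma in the following form. For a seminorm on a space of dimension at most $d$, there are at most $d$ vectors $e_k$ of seminorm one and linear functionals $\ell_k$ such that $|\ell_k(x)|\le\norm{x}$ and $\norm{x-\sum_k\ell_k(x)e_k}=0$ for all $x$.

\section{ALSH without Triangles}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\XX,\YY\subseteq\RR^d$ be tame and let $I\subseteq\RR$ be an open interval. The following are equivalent:
\begin{enumerate}
\item[(i)] For all $a<b$ in $I$, the $(a,b)$-triangles have bounded size.
\item[(ii)] For all $a<b$ in $I$, there is an $(a,b)$-ALSH.
\item[(iii)] There is a binary asymmetric hash with $\PP[f(x)=g(y)]=\Psi(s(x,y))$ on $\XX\times\YY$, where $\Psi$ is nondecreasing on $\RR$ and strictly increasing on $I$.
\end{enumerate}
In particular, a universal ALSH exists if and only if (i) holds for $I=(0,\infty)$.
\end{theorem}

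Clearly (iii) implies (ii), and (ii) implies (i) by \eqref{eq:ns}. We now assume (i) and prove (iii). We first cover the pairs with similarity in $[a,b]$ by product sets, using each point a bounded number of times. We then use this cover to decide on which side of $[a,b]$ any other pair lies.

Constants in $O(1)$ may depend on $d$, $\kappa$, the bounds in (i), and the intervals and tolerances in use. They never depend on particular points or subsets. For a compact interval $H$, let $H_t$ be $H$ extended by $t$ at both ends. We write $s(A,y)=\{s(x,y):x\in A\}$. Each lemma also holds with $\XX$ and $\YY$ exchanged.

\subsection{Ladders}

Let $\delta>0$ satisfy $H_\delta\subset I$, and put $\eta=\delta/(4d+4)$. An \textbf{$(H,\delta)$-ladder} is a sequence of triples $(x_i,y_i,\theta_i)\in\XX\times\YY\times H$ with
\[
|s(x_i,y_i)-\theta_i|\ge\delta,\qquad |s(x_j,y_i)-\theta_i|\le\eta\quad\text{for all }j>i.
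\]
A \textbf{transposed ladder} has $s(x_i,y_j)$ in the second condition. Bounding their length is an approximate form of the chain condition of Pillay and Srour (1984).

\begin{lemma}\label{lem:ladder}
Ladders and transposed ladders have length $O(1)$.
\end{lemma}
\begin{proof}
Take a long ladder. Passing to a subsequence, we may assume that all $\theta_i$ are within $\eta$ of one point $\theta$ of a fixed finite subset of $H$. Then $|s(x_j,y_i)-\theta|\le2\eta$ for $j>i$. Color each pair $i<j$ according to whether $s(x_i,y_j)-\theta$ is at least $3\eta$, at most $-3\eta$, or in between.

A monochromatic set of the first color gives a $(\theta+2\eta,\theta+3\eta)$-triangle of half its size. One of the second color, read backwards, gives a $(\theta-3\eta,\theta-2\eta)$-triangle. Both have bounded size by (i). On $d+2$ indices of the third color, the matrix $(s(x_i,y_j)-\theta)$ would be strictly diagonally dominant, since $\delta-\eta>3\eta(d+1)$. But its rank is at most $d+1$. Ramsey's theorem now bounds the length. The transposed case is symmetric.
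\end{proof}

\begin{lemma}\label{lem:cont}
Let $A\subseteq\XX$ and $y_*\in\YY$ satisfy $s(A,y_*)\subseteq H$. Then $s(A,y)\subseteq H_\delta$ for all $y\in\YY$ close enough to $y_*$.
\end{lemma}
\begin{proof}
Otherwise there are $y_i\to y_*$ and $x_i\in A$ with $|s(x_i,y_i)-\theta_i|>\delta$, where $\theta_i=s(x_i,y_*)$. For fixed $i$ we have $s(x_i,y_j)\to\theta_i$. Hence some subsequence is an infinite transposed ladder.
\end{proof}

Call $A\subseteq\XX$ \textbf{$(H,\delta)$-rigid} if every $y\in\YY$ with $s(A,y)\subseteq H$ has $\diam s(A,y)\le2\delta$.

\begin{lemma}\label{lem:rigid}
The intersection of $\XX$ with two half-spaces can be partitioned into $O(1)$ connected $(H,\delta)$-rigid sets.
\end{lemma}
\begin{proof}
Start with its components. If a current set $A$ is not rigid, choose $y$ with $s(A,y)\subseteq H$ and $\diam s(A,y)>2\delta$. Cut $H$ into $O(1)$ intervals of length at most $\eta$. Split $A$ according to the interval containing $s(\cdot,y)$, split each part into components, and recurse.

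For a child $A'$ of $A$, pick $\theta$ in its interval. Some $x\in A$ has $|s(x,y)-\theta|\ge\delta$, while $s(\cdot,y)$ is within $\eta$ of $\theta$ on $A'$. So the triples $(x,y,\theta)$ along any branch form a ladder, and the depth is $O(1)$. Every set produced is therefore a component of the intersection of $\XX$ with $O(1)$ half-spaces. By tameness, each has $O(1)$ children.
\end{proof}

\subsection{Covering the Intermediate Pairs}

A \textbf{box} is a set $A\times B\subseteq\XX\times\YY$. A family of boxes $A_i\times B_i$ has \textbf{overlap} at most $C$ if each $x$ lies in at most $C$ of the $A_i$ and each $y$ in at most $C$ of the $B_i$. Given $\epsilon>0$, a \textbf{patch} is a box with connected sides on which $s$ varies by at most $\epsilon$. The \textbf{fan} of $y_0\in\YY$ is
\[
\Phi_H(y_0)=\{(x,y):\text{ some path in $\YY$ from $y_0$ to $y$ has } s(x,\cdot)\in H\text{ throughout}\}.
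\]
The fan $\Phi_H(x_0)$ of $x_0\in\XX$ is defined symmetrically. The next lemma is the central step.

\begin{lemma}\label{lem:fan}
For any compact interval $H\subset I$ and any $\epsilon>0$, every fan is covered by $O(1)$ patches.
\end{lemma}
\begin{proof}
Choose $0<\delta\le\epsilon/5$ with $H_{7\delta}\subset I$. By Lemma~\ref{lem:rigid}, partition $\{x:s(x,y_0)\in H\}$ into $O(1)$ connected $(H_{6\delta},\delta)$-rigid sets. Fix one of them, $A$, and a point $x_A\in A$. Let $B$ be the component of $y_0$ in $\{y:s(x_A,y)\in H_{3\delta}\}$. We claim that
\begin{equation}\label{eq:diam}
\diam s(A,y)\le2\delta\qquad\text{for all }y\in B.
\end{equation}
The set of $y\in B$ where this holds is closed in $B$, and it contains $y_0$ by rigidity. If it contains $y_*$, then $s(A,y_*)\subseteq H_{5\delta}$. Lemma~\ref{lem:cont} gives $s(A,y)\subseteq H_{6\delta}$ near $y_*$, and rigidity gives \eqref{eq:diam} there. So the set is also open in $B$, and the claim follows.

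Now let $(x,y)\in\Phi_H(y_0)$ with $x\in A$, and follow its path from $y_0$. The value $s(x_A,\cdot)$ starts in $H$. If it reached the boundary of $H_{3\delta}$, the first such point would lie in $B$. This would contradict \eqref{eq:diam}, because $s(x,\cdot)$ stays in $H$. Hence $y\in B$, and the boxes $A\times B$ cover the fan.

Finally, split $B$ according to the value of $s(x_A,\cdot)$, using intervals of length at most $\delta$, and then into components. Tameness bounds the number of parts $B'$. By \eqref{eq:diam}, $s$ varies by at most $5\delta$ on each $A\times B'$.
\end{proof}

\begin{lemma}\label{lem:cover}
For any compact interval $H\subset I$ and any $\epsilon>0$, the set $E=\{(x,y):s(x,y)\in H\}$ is covered by a family of patches of overlap $O(1)$, each of which meets $E$.
\end{lemma}
\begin{proof}
Decrease $\epsilon$ so that $H_{2\epsilon}\subset I$. On a patch that meets $E$, all values of $s$ lie in $H_\epsilon$. We first show:
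\begin{quote}
$(*)$ If a patch $Q$ meets $E$, then the union of all patches meeting both $Q$ and $E$ is covered by $O(1)$ patches.
\end{quote}
Fix $y_1$ in the second side of $Q$. Cover $\Phi_{H_\epsilon}(y_1)$ by $O(1)$ patches $A_t\times B_t$ that meet it, and fix $x_t\in A_t$. These patches have values in $H_{2\epsilon}$. Let a patch $Q'$ meet $E$ and share a pair $(x',y')$ with $Q$, and let $(x,y)\in Q'$. Moving from $y_1$ to $y'$ in $Q$ and then to $y$ in $Q'$ shows that $(x',y)\in\Phi_{H_\epsilon}(y_1)$. So $(x',y)\in A_t\times B_t$ for some $t$. Moving from $x_t$ to $x'$ in $A_t$ and then to $x$ in $Q'$ shows that $(x,y)\in\Phi_{H_{2\epsilon}}(x_t)$. Applying Lemma~\ref{lem:fan} to these $O(1)$ fans proves $(*)$.

Let $E_0$ be a maximal subset of $E$ with no two members in a common patch. For $e=(x_e,y_e)\in E_0$, let $V(e)$ be the set of pairs in $E$ that share a patch with $e$. By maximality, these sets cover $E$. Since $V(e)\subseteq\Phi_{H_\epsilon}(y_e)$, we can cover $V(e)$ by $O(1)$ patches that meet it. Our family consists of these patches, over all $e\in E_0$.

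To bound the overlap, fix $y$ and a cover of $\Phi_{H_\epsilon}(y)$ by $O(1)$ patches. Suppose that $y$ lies in the second side of a patch chosen for $e$. That patch contains some $e'\in V(e)$, and then $e'\in\Phi_{H_\epsilon}(y)$. So $e$ lies in a patch that meets one of the fixed patches at $e'\in E$. By $(*)$, all such $e$ lie in $O(1)$ patches. Each patch contains at most one member of $E_0$, so there are $O(1)$ such $e$, and each contributed $O(1)$ patches. The argument for a fixed $x$ is the same.
\end{proof}

\subsection{Telling the Two Sides Apart}

Fix $a<b$ in $I$. Call a value \emph{low} if it is below $a$ and \emph{high} if it is above $b$. Take $H=[a,b]$, and choose $\delta>0$ with $2d\delta\le b-a$ and $H_\delta\subset I$. Let $\{A_i\times B_i\}$ be the cover from Lemma~\ref{lem:cover} with $\epsilon=\eta=\delta/(4d+4)$, and let $C$ bound its overlap.

\begin{lemma}\label{lem:flip}
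Let $\pi$ be a path in $\XX$ from $x_0$ to $x_1$. Say that $y$ is flipped if one of $s(x_0,y)$, $s(x_1,y)$ is low and the other is high. Then the flipped points are covered by $O(1)$ sets $B_i$ for which $A_i$ meets $\pi$.
\end{lemma}
\begin{proof}
Since $\pi$ can be reversed, it is enough to cover the points that go from low to high. For such a point $y$, let
\[
\Lambda(y)=\{i:y\in B_i,\ A_i\text{ meets }\pi\}.
\]
This set has size at most $C$, and it is nonempty by the intermediate value theorem. It suffices to bound the number of points $y_1,\dots,y_n$ with pairwise disjoint $\Lambda(y_j)$. Indeed, for a maximal such collection, $\bigcup_j\Lambda(y_j)$ meets every $\Lambda(y)$.

By disjointness, at any point $x$ of $\pi$ at most $C$ of the values $s(x,y_j)$ lie in $[a,b]$. Choose $N$ so that there is no $(a,b)$-triangle of size $N$. Color each increasing $N$-tuple of indices by the set of words in $\{\text{low},\text{high}\}^N$ that points of $\XX$ realize on it. If $n$ is large, Ramsey's theorem gives $4N+C$ indices whose $N$-tuples all have the same color. Keep only these.

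Consider the times along $\pi$ with fewer than $2N$ low values, and those with fewer than $2N$ high values. These two sets are closed, nonempty and disjoint. So at some time there are at least $2N$ values of each kind. Reading them in order, we find $N$ of one kind followed by $N$ of the other. Reversing the order if needed, say the low ones come first. Then each word $\text{low}^k\,\text{high}^{N-k}$ is realized on some $N$-tuple, and hence on every $N$-tuple. This gives a triangle of size $N$, a contradiction.
\end{proof}

For a real function $k$ on a box, let $\norm{k}$ be the infimum of all $M\ge0$ such that $k(x,y)=M\,\EE[f(x)g(y)]$ for some random functions $f,g$ with values in $[-1,1]$. This is a close relative of the max-norm (Neyshabur et al., 2014). The following properties are proved in Appendix~\ref{app:norm}.

\begin{lemma}\label{lem:norm}
\begin{enumerate}
\item[(a)] The norm is countably subadditive, and submultiplicative for entrywise products.
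\item[(b)] Collision probabilities have norm at most $1$. If $\norm{k}<1$, then $(1+k)/2$ is the collision probability of a binary asymmetric hash.
\item[(c)] Let functions $k_i$ be given on boxes of overlap $O(1)$, let $k_0$ be defined everywhere, and let all have norm $O(1)$. Define $k(x,y)$ as the average of $k_i(x,y)$ over the boxes containing $(x,y)$, and as $k_0(x,y)$ if there are none. Then $\norm{k}=O(1)$.
\end{enumerate}
\end{lemma}

A \textbf{separator} is a function that equals $0$ wherever $s$ is low and $1$ wherever $s$ is high.

\begin{lemma}\label{lem:sep}
There is a separator on $\XX\times\YY$ of norm $O(1)$.
\end{lemma}
\begin{proof}
For nonempty $B\subseteq\YY$, let $r(B)$ be the greatest length of a transposed $(H,\delta)$-ladder with all $y_i\in B$. We show by induction that $\XX\times B$ has a separator whose norm is bounded in terms of $r(B)$. This suffices, since $r(\YY)=O(1)$.

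Put $\nu(x)=\diam s(x,B)$ for $x\in\RR^d$. It is a seminorm on the subspace $V$ where it is finite. Let $\ell_k$ be its Auerbach functionals, and let
\[
\Pi=\{x\in V:|\ell_k(x)|\le2\delta\text{ for all }k\}.
\]
This is an intersection of $O(d)$ half-spaces. We have $\nu\le2d\delta\le b-a$ on $\Pi$, and $\nu>2\delta$ off $\Pi$. For $x\in\Pi$, the set $s(x,B)$ cannot contain both a low and a high value, so a function of $x$ alone is a separator there. Any $x\in\XX\setminus\Pi$ gives a ladder of length one. This settles the case $r(B)=0$.

By tameness, $\XX\setminus\Pi$ has $O(1)$ components. Fix a base point in each. For $x\in\XX\setminus\Pi$, take a path in its component from the base point $\bar x$ to $x$. Let $L(x)$ consist of the indices given by Lemma~\ref{lem:flip} and the indices with $\bar x\in A_i$. Then $|L(x)|=O(1)$.

Suppose that $y$ lies in no $B_i$ with $i\in L(x)$. Then $s(\bar x,y)$ is low or high, and $y$ is not flipped. So $\mathbf 1[s(\bar x,y)>b]$ is a correct value for the separator at $(x,y)$. Let $k_0$ be given by this expression off $\Pi$, and by the function of $x$ found above on $\Pi$. It is a sum of $O(1)$ products of indicators, so $\norm{k_0}=O(1)$.

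For the other pairs, let $i\in L(x)$ with $B\cap B_i\ne\emptyset$. The set $A_i$ contains a point $x^*$ of the path, so $\nu(x^*)>2\delta$. Since the patch $A_i\times B_i$ takes a value $\theta\in H$, we have $|s(x^*,\cdot)-\theta|\le\eta$ on $B_i$. On the other hand, some $y^*\in B$ has $|s(x^*,y^*)-\theta|\ge\delta$. Thus $(x^*,y^*,\theta)$ can be put in front of any transposed ladder in $B\cap B_i$, and
\[
r(B\cap B_i)<r(B).
\]
By induction, each box $\{x:i\in L(x)\}\times(B\cap B_i)$ has a separator $k_i$ of bounded norm. These boxes have overlap $O(1)$, so Lemma~\ref{lem:norm}(c) completes the induction.
\end{proof}

\subsection{The Hash}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $a<b$ in $I$, let $\psi$ be smooth, equal to $0$ on $(-\infty,a]$, equal to $1$ on $[b,\infty)$, and strictly increasing in between. We show that $\norm{\psi\circ s}<\infty$.

On the patches $A_i\times B_i$ above, $|s|$ is bounded by a common constant $R$. Apply Auerbach's lemma to the seminorm $\sup_{y\in B_i}|s(\cdot,y)|$ on the span of $A_i$. On the patch this gives $s(x,y)=u(x)^\top v(y)$, where $u_k=\ell_k(x)\in[-R,R]$ and $v_k=s(e_k,y)\in[-1,1]$, padded with zeros to length $d$. The function $\psi(u^\top v)$ on $[-R,R]^d\times[-1,1]^d$ has a smooth periodic extension, whose Fourier series converges absolutely. So $\psi\circ s$ has norm $O(1)$ on every patch. Off the patches, it equals the separator of Lemma~\ref{lem:sep}. Lemma~\ref{lem:norm}(c) gives $\norm{\psi\circ s}<\infty$.

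Now take countably many such intervals whose interiors cover $I$, with functions $\psi_j$. Choose $w_j>0$ with $\sum_jw_j(1+\norm{\psi_j\circ s})<1$. By Lemma~\ref{lem:norm}(a) and (b), the function $\Psi=\frac12(1+\sum_jw_j\psi_j)$ satisfies (iii).
\end{proof}

\subsection{Examples and Limits}

Condition (i) is often easy to check. Suppose that $s$ is bounded above, and that lower bounds on $s(x,y')$, $s(x',y')$ and $s(x',y)$ imply one on $s(x,y)$. Taking $x'=x_1$ and $y'=y_N$ shows that all entries of a triangle are bounded. Its rows are $(b-a)$-separated in the maximum norm and span at most $d$ dimensions, so there are $O(1)$ of them. This applies with $I=\RR$ to the negatives of $\norm{u-v}_p^p$ for even $p$, of the hyperbolic cosine of hyperbolic distance, and of the Itakura--Saito and LogDet divergences, each over its entire domain.

Both tameness and an interval of thresholds are needed. Let $s=2-P^2$, where $P=u_2-v_1u_1-v_2$. This is an inner product of vectors of monomials. G\"o\"os et al.\ (2026) show that deciding $P=0$ for $u,v\in\mathbb Z^2$ has no constant-cost randomized protocol, so there is no $(1,2)$-ALSH. Yet triangles have bounded size whenever the similar pairs form the zero set of a polynomial, because a triangle of size $N$ makes the matrix of its values have rank at least $N-1$. Over $\mathbb Z^2$, which does not give tame spaces, this applies to all positive thresholds. Over $\RR^2$, which does, it applies to the single pair $(1,2)$.

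\section{Symmetric Hashes}\label{sec:sym}

Now let $J$ be symmetric and put $W=\XX\cap\YY$. Call thresholds $0<a<b$ \emph{relevant} if some pair has $s(x,y)\ge b$. Two further patterns rule out an $(a,b)$-LSH.
\begin{itemize}
\item A \textbf{loop} is a point $w\in W$ with $s(w,w)\le a$. It forces $p_2=1$. This is the argument of Shrivastava and Li (2014).
\item A \textbf{biclique} of size $n$ consists of $x_1,\dots,x_n,y_1,\dots,y_n\in W$ with $s(x_i,y_j)\ge b$ for all $i,j$, and with $s(x_i,x_j)\le a$ and $s(y_i,y_j)\le a$ for $i\ne j$. Symmetric collision matrices are positive semidefinite, so $0\le2n+2n(n-1)p_2-2n^2p_1$, and the gap is at most $1/n$. This is the argument of Neyshabur et al.\ (2013).
\end{itemize}
We show that the list is complete.

\begin{theorem}\label{thm:sym}
Let $\XX,\YY$ be tame and $J$ symmetric. There is an $(a,b)$-LSH for every relevant $(a,b)$ if and only if, for every relevant $(a,b)$, there is no loop and the triangles and bicliques have bounded size.
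\end{theorem}
\begin{proof}
Only sufficiency remains. Condition (i) holds for $I=(0,\infty)$, since irrelevant thresholds have no triangles. Fix relevant $a<b$. If $W=\emptyset$, every ALSH is symmetric, and we use Theorem~\ref{thm:main}. Otherwise, the absence of loops shows that $s$ has a maximum $m\ge b$ and that $s(w,w)=m$ for all $w\in W$.

Let $\epsilon=(b-a)/4$. By Lemma~\ref{lem:cover}, cover the pairs with $s\in[a+2\epsilon,m]$ by patches $A_i\times B_i$ of overlap $O(1)$. On all of them $s>a$. Call $w,w'\in W$ \emph{linked} if $(w,w')$ or $(w',w)$ lies in one of them. Unlinked points have $s<a+2\epsilon$. Call a set $K$ \emph{safe} if $s>a$ on $(K\cap\XX)\times(K\cap\YY)$. The sets $A_i\cap B_i$, $\XX\setminus W$ and $\YY\setminus W$ are safe.

Choose $n$ so that there is no biclique of size $n$ for the thresholds $(a+2\epsilon,a+3\epsilon)$. Let $A\times B$ be a patch of the cover containing a pair with $s\ge b$. On it $s\ge a+3\epsilon$. So one of $A\cap W$ and $B\cap W$, call it $U$, has no $n$ pairwise unlinked points. We claim that $U$ is covered by $O(1)$ safe sets.

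For $w\in U$, the set $D(w)=\{i:w\in A_i\cap B_i\}$ is nonempty and has size $O(1)$. As in Lemma~\ref{lem:flip}, it suffices to bound the number of points with pairwise disjoint $D(w)$. Given many such points, apply the sunflower lemma (Erd\H{o}s and Rado, 1960), with repetitions allowed, to the sets $\{i:w\in A_i\cup B_i\}$. With the pigeonhole principle, we get $n$ points whose sets pairwise intersect in one common core, and which agree about membership in $A_i$ and in $B_i$ for each $i$ in the core. Two of these points are linked, through some index $i$. That index is in the core, so both points lie in $A_i\cap B_i$. This contradicts disjointness and proves the claim.

Hence $A\times B$ is a union of $O(1)$ boxes that each have a safe side. View each such box as a \emph{star}. The points of its safe side are its centers, and the remaining points of its other side are its leaves. Over all patches, each point lies in at most $C=O(1)$ stars. Every pair with $s\ge b$ lies in a star in which at least one of the two is a center. A pair with $s\le a$ consists of distinct points, and by the symmetry of $s$ they can share a star only as two leaves.

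Let $p=1/(4C^2)$. Independently, each point hashes to each star of which it is a center with probability $1/(2C)$, and to each star of which it is a leaf with probability $p$. With the remaining probability it takes a private symbol. We can then take $p_1=p/(2C)$ and $p_2=Cp^2=p_1/2$.
\end{proof}

\begin{cor}
For the ordinary inner product over tame spaces, there is a symmetric LSH for each relevant pair of thresholds if and only if there is a universal ALSH and $\norm{w}_2^2\ge x^\top y$ for all $w\in\XX\cap\YY$, $x\in\XX$ and $y\in\YY$.
\end{cor}
\begin{proof}
The inequality says that there are no loops. It puts $W$ on a sphere of radius $\sqrt m$. Points of this sphere with inner product at most $a<m$ are $\sqrt{2(m-a)}$-separated, so bicliques have bounded size.
\end{proof}

The inequality holds for a ball and its boundary sphere, and fails for two balls. This recovers the distinction found by Neyshabur and Srebro.

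\section{Nearby Thresholds}\label{sec:rate}

Over bounded spaces an ALSH always exists, and the question becomes how large its gap can be. Let $s$ now be any nonconstant real polynomial on $\XX\times\YY=[-1,1]^{d_1}\times[-1,1]^{d_2}$. Fix $S\in\RR$, and let $\Delta(\gamma)$ be the supremum of the gaps of $(S-\gamma,S+\gamma)$-ALSHs. Constants in this section depend on $s$ and $S$.

Call an irreducible real factor $P$ of $s-S$ \textbf{active} if it has odd multiplicity, depends on both $x$ and $y$, and takes both signs on $\XX\times\YY$. An interior zero of $P$ is \textbf{regular} if $\nabla_xP\ne0$ and $\nabla_yP\ne0$. Call $P$ \textbf{flat} if at every regular zero
\[
u^\top(\partial_x\partial_yP)\,v=0\qquad\text{for all }u\perp\nabla_xP,\ v\perp\nabla_yP.
\]
This is the curvature condition of Parcet, de la Salle and Tablate (2025). They show that it characterizes local boundedness of idempotent Schur multipliers on Schatten classes, and that it is equivalent to a local triangular form. We need a global and quantitative statement.

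\begin{theorem}\label{thm:rate}
There are $c,C>0$ such that for all small $\gamma$:
\begin{enumerate}
\item[(1)] If there is no active factor, then $\Delta(\gamma)=1$.
\item[(2)] If there are active factors and all are flat, then $\log^{-C}(1/\gamma)\le\Delta(\gamma)\le C/\log(1/\gamma)$.
\item[(3)] Otherwise, $c\gamma\le\Delta(\gamma)\le\gamma^c$.
\end{enumerate}
\end{theorem}

For $s=x^\top y$ and $S=0$, the three cases are $d=1$, $d=2$ and $d\ge3$. Polynomial bounds for half-planes are due to Hatami, Hosseini and Lovett (2020) and Ahmed et al.\ (2024). We reduce case (3) to half-planes, and finish with a H\"older estimate in the spirit of Lafforgue (2008).

\begin{proof}
We use two standard facts (Bochnak et al., 1998). A polynomial that changes sign in an open cube has a zero set of codimension one there. The common zeros of two coprime polynomials have codimension at least two. It follows that the irregular interior zeros of an active $P$ have codimension at least two. Regular zeros therefore exist, and those at which no other factor vanishes are dense among them. Call these \emph{good}. Near a good zero, after possibly negating $P$, we have that $s-S$ is $P^e$ times a positive function, with $e$ odd.

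Wherever $s\ne S$,
\begin{equation}\label{eq:sign}
\sign(s-S)=\alpha(x)\beta(y)\prod_{P\text{ active}}\sign P(x,y)
\end{equation}
for some signs $\alpha(x),\beta(y)$. This proves (1). The bound $\Delta\ge c\gamma$ follows from Lemma~\ref{lem:norm}(b), since $s-S$ is a finite sum of bounded monomials.

\emph{Upper bound in (2).} Through a good zero take lines $x(\sigma)$ and $y(\tau)$ with $\partial_\sigma P<0<\partial_\tau P$. Locally the zeros are $\tau=h(\sigma)$ with $h'>0$. For $r=C\gamma^{1/e}$, the points $x(ir)$ and $y(h((j+\frac12)r))$ form a triangle of size $\Omega(1/r)$. Now apply \eqref{eq:ns}.

\emph{Lower bound in (2).} Fix an active $P$. Let $\mathcal Q$ be the set of irreducible polynomials $q$ in $y$, with coefficient vector of length one, such that $q$ divides $P(x,\cdot)$ and $q(y)=0$ for some regular zero $(x,y)$. This set is semialgebraic. We claim that its dimension is at most one.

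Near a regular zero $(x^0,y^0)$, choose coordinates in which the zeros are $y_1=h(x,y')$ with $\partial_{x_1}h\ne0$. Flatness says that as $y$ moves in $\{P(x,\cdot)=0\}$, the derivative of $\nabla_xP$ is parallel to $\nabla_xP$. So the direction of $\nabla_xh(x,y')$ does not depend on $y'$, and all the functions $h(\cdot,y')$ have the same local level sets. Hence each $x$ near $x^0$ has $h(x,\cdot)=h(\tilde x,\cdot)$ for some $\tilde x$ on the first coordinate line through $x^0$.

If an irreducible factor $q$ of $P(x,\cdot)$ vanishes at a point near $y^0$, its gradient there is nonzero. It then shares a piece of hypersurface with the nonzero polynomial $P(\tilde x,\cdot)$, and so divides it. Thus this neighborhood contributes finitely many $q$ for each point of a line. Countably many neighborhoods cover the regular zeros, and the claim follows.

So $\mathcal Q$ is a finite union of points and semialgebraic arcs. Order it linearly, one arc after another. By uniform finiteness, for each $y$ the sign of $q(y)$ changes $O(1)$ times along this order.

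For interior $x$ outside a lower-dimensional set, the irregular interior zeros above $x$ have codimension at least two in $\YY$. Then every normalized irreducible factor of $P(x,\cdot)$ that changes sign on $\YY$ lies in $\mathcal Q$. Round $x$ to a set of $\gamma^{-O(1)}$ points that have this property for every active $P$, changing $s$ by less than $\gamma$. Only $M=\gamma^{-O(1)}$ members of each $\mathcal Q$ now occur, and we number them in order.

On pairs with $|s-S|\ge\gamma$, the sign \eqref{eq:sign} is therefore a product of a sign depending on $x$, a sign depending on $y$, and $O(1)$ comparisons. Each comparison is between integers $i(x)$ and $j(y)$ of size $O(M)$. The indicator of $i<j$ is a sum, over bit positions, of the indicators that the earlier bits agree, $i$ has a $0$, and $j$ has a $1$. Each of these is a collision probability, so a comparison has norm $O(\log M)$. Lemma~\ref{lem:norm}(a) and (b) give the bound.

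\emph{Upper bound in (3).} Failure of flatness is an open condition, so it occurs at a good zero $(x^0,y^0)$. Scale the witnesses so that $u^\top(\partial_x\partial_yP)v=1$, and choose $u',v'$ with $\nabla_xP^\top u'=\nabla_yP^\top v'=1$. For $\xi,\zeta\in[-1,1]^2$, put
\begin{align*}
x&=x^0+r\xi_2u+r^2\big(\xi_1-\tfrac12\xi_2^2\,u^\top(\partial_x^2P)u\big)u',\\
y&=y^0+r\zeta_2v+r^2\big(\zeta_1-\tfrac12\zeta_2^2\,v^\top(\partial_y^2P)v\big)v'.
\end{align*}
Taylor's formula gives $P(x,y)=r^2Q+O(r^3)$, where $Q=\xi_1+\zeta_1+\xi_2\zeta_2$. Take $r=\gamma^{1/(3e)}$. Given an ALSH of gap $\Delta$, apply it after rounding $\xi,\zeta$ to a grid of mesh $r$, so that it consists of step functions. Subtract $(p_1+p_2)/2$ from its collision probability. We obtain $k(\xi,\zeta)$ with $\norm{k}\le2$, such that $k\ge\Delta/2$ where $Q\ge Cr$ and $k\le-\Delta/2$ where $Q\le-Cr$.

For step functions $f,g:[-1,1]^2\to[-1,1]$, let $G$ be the density of the image of $f(\xi)g(\zeta)\,d\xi\,d\zeta$ under $Q$. Write $\hat f,\hat g$ for the Fourier transforms in the first coordinate. Plancherel's theorem in the second coordinate gives
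\begin{align*}
|\hat G(\lambda)|&=\Big|\iint\hat f(\lambda,\xi_2)\hat g(\lambda,\zeta_2)e^{-i\lambda\xi_2\zeta_2}\,d\xi_2\,d\zeta_2\Big|\\
&\le\sqrt{2\pi/|\lambda|}\;\norm{\hat f(\lambda,\cdot)}_2\,\norm{\hat g(\lambda,\cdot)}_2.
\end{align*}
By Cauchy--Schwarz and Plancherel's theorem again, $\int|\lambda|^{1/2}|\hat G|=O(1)$. Hence $|G(t)-G(t')|=O(|t-t'|^{1/2})$. By averaging, the density $G_k$ obtained from $k$ satisfies the same bound. For $f=g=1$ the density is bounded below near $0$, so $G_k(2Cr)-G_k(-2Cr)=\Omega(\Delta)$. Therefore $\Delta=O(\sqrt r)=O(\gamma^{1/(6e)})$.
\end{proof}

\section{Conclusion}

For inner products over tame spaces, the known reasons for a hash not to exist are the only ones:
\begin{itemize}
\item A universal ALSH exists exactly when triangles are bounded at each pair of positive thresholds.
\item In that case, asymmetry is needed at some relevant thresholds exactly when there are loops or unbounded bicliques. For the ordinary inner product, only loops matter.
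\item For a polynomial similarity on a cube, the gap at nearby thresholds is constant, inverse polylogarithmic or polynomial, and the factors of $s-S$ determine which.
\end{itemize}
We do not know the right dependence of the gap on $d$ and on the triangle bounds. We also leave open whether bounded triangles give an ALSH for every continuous semialgebraic similarity, including those that are not finite-dimensional inner products.

\appendix
\section{The Norm and Collision Probabilities}\label{app:norm}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
(a) To represent a sum of functions $M_j\,\EE[f_jg_j]$, choose $j$ with probability proportional to $M_j$. To represent a product, multiply independent representations.

(b) Give the symbols of the alphabet independent uniform signs $\sigma$. Then $\PP[f(x)=g(y)]=\EE[\sigma_{f(x)}\sigma_{g(y)}]$. Conversely, if $\norm{k}<1$, write $k=\EE[fg]$, and let $U,V$ be independent and uniform on $[-1,1]$. The bits $\sign(f(x)-U)$ and $\sign(g(y)-V)$ have expected product $k(x,y)$, so they agree with probability $(1+k(x,y))/2$.

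(c) Let the overlap be at most $C$. Write $k_i=M\,\EE[f_ig_i]$ with a common $M=O(1)$, and extend $f_i,g_i$ by zero outside the sides of their box. With independent uniform signs $\sigma_i$, put
\[
f=C^{-1}\sum_i\sigma_if_i,\qquad g=C^{-1}\sum_i\sigma_ig_i.
\]
These take values in $[-1,1]$, and $\sum_ik_i=C^2M\,\EE[fg]$. In the same way, the number $n(x,y)\in\{0,\dots,C\}$ of boxes containing $(x,y)$ has norm at most $C^2$. Choose polynomials $p,q$ with $q(0)=1$, and with $p(j)=1/j$ and $q(j)=0$ for $j=1,\dots,C$. Then
\[
k=p(n)\sum_ik_i+q(n)\,k_0,
\]
and part (a) gives $\norm{k}=O(1)$.
\end{proof}

\end{document}
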